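# Digital Adaptive Filters: Worst-Case Convergence Rates of All Modes, Extremal Inputs and the Choice of Loop Gain

Claude

*Autonomous unpublished manuscript*

***Abstract*—The normalized gradient filter is studied in the noise-free identification problem, where the misalignment obeys**

$$r(t+1)=r(t)-K\{x(t)'r(t)\}x(t)$$

**with unit inputs of dimension $n\ge3$ and gain $0<K\le1$. The input is assumed only to be mixing, with window $T$ and level $\alpha$. The bound of Weiss and Mitra and its successors control the slowest mode. Here a bound is derived for every singular value of the transition matrix over a window. If $\alpha\le1/(2n)$ and $K\ge k/T$, the rate guaranteed for the $k$th slowest mode is of order $k^2\alpha/(KT^2)$, which is $k^2$ times the Weiss–Mitra rate. For all values of the parameters and all $k\le n-2$, the worst-case rate $\gamma_k^*$ is determined in the sense that $\tanh(T\gamma_k^*)$ is found to within absolute constants. One periodic input attains these estimates for all such $k$ and all $K$. Exact constants are obtained for the contraction over one window as $\alpha\to0$ when $k\le n-1$, and for the contraction rate of $k$-dimensional volumes when $n\alpha$ is fixed and $1\ll k\ll\min(n,T-n)$. Consequences are drawn for the mean-square misalignment and the best gain.**

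## I. INTRODUCTION

Weiss and Mitra [1] bounded the rate at which an adaptive filter converges when all that is known about its input is a mixing condition. Their estimate describes the least favorable initial error, and for a long filter it is very small. In this paper we ask how many independent errors can converge that slowly under one input. We show that few can, and we find the worst case mode by mode.

### A. The Adaptation Algorithm

An unknown vector $h\in R^n$ is estimated from inputs $x(t)$ and outputs $z(t)=h'x(t)$, $t=0,1,\ldots$, by the rule

$$\hat h(t+1)=\hat h(t)+K\{z(t)-\hat h(t)'x(t)\}x(t).$$

Throughout, $n\ge3$, $0<K\le1$ and $\|x(t)\|=1$. The misalignment $r=h-\hat h$ satisfies

$$r(t+1)=[I-Kx(t)x(t)']\,r(t).\tag{1}$$

The input is *mixing*, with window $T$ and level $\alpha>0$, if

$$\frac1T\sum_{j=0}^{T-1}x(t+j)x(t+j)'\ge\alpha I\qquad\text{for all }t.\tag{2}$$

This forces $T\ge n$ and $\alpha\le1/n$.

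Let $Y(t,s)$ be the transition matrix of (1), and let $Y_N=Y(N,0)$. Singular values are ordered so that $\sigma_1\ge\sigma_2\ge\cdots$. The rate of the $k$th slowest mode and the contraction rate of $k$-dimensional volumes are

$$\gamma_k=\liminf_{N\to\infty}\frac{-\ln\sigma_k(Y_N)}N,\qquad \Lambda_k=\liminf_{N\to\infty}\frac{-1}N\sum_{j\le k}\ln\sigma_j(Y_N).$$

Their infima over all inputs satisfying (2) are denoted by $\gamma_k^*$ and $\Lambda_k^*$. We shall use the abbreviations

$$c=\frac{2-K}K,\qquad a=\alpha T,\qquad\beta=1-n\alpha,\qquad m=\min(n,T-n),$$

$$W_k=\frac{2\beta T}{\pi k}+\frac a\pi\ln^+\frac mk,\tag{3}$$

where $\ln^+v=\ln\max(v,1)$. We write $f\lesssim g$ if $f\le Cg$ for an absolute constant $C$, and $f\asymp g$ if also $g\lesssim f$.

### B. Summary of Results

i) In Section II we bound every singular value of $Y(t+T,t)$, for every mixing input. For $k=1$ the bound is strictly better than the one proved in [1].

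ii) In Section III we show that, for all $n,T,\alpha,K$ and $1\le k\le n-2$,

$$\tanh(T\gamma_k^*)\asymp\frac{ca}{c^2+a^2+W_k^2}.\tag{4}$$

A single input, which depends on neither $k$ nor $K$, attains this order.

iii) The bound has the exact constant in two limits. If $\alpha\to0$ with $n,T,K$ fixed and $k\le n-1$, the least possible value of $1-\sigma_k^2$ over one window is asymptotic to $4ca/\{c^2+\cot^2(\pi k/2T)\}$. If $n\alpha$ is fixed, $k\to\infty$ and $m/k\to\infty$, then

$$\Lambda_k^*\sim\sum_{j\le k}\frac{2c\alpha}{c^2+W_j^2}.\tag{5}$$

iv) In Section IV the initial error is random and isotropic. For $\alpha\le1/(2n)$ and $1/n\le\varepsilon\le1/100$, the worst-case time needed to reduce its mean square by the factor $\varepsilon$ is of order

$$\frac1\alpha\left\{\frac{\ln(1/\varepsilon)}K+\frac{KT^2}{n^2\varepsilon^2}\right\}.\tag{6}$$

We do not determine exact constants outside the limits in iii), and (4) is not claimed for the two fastest modes. Worst cases are taken over all inputs satisfying (2); no delay-line structure is imposed.

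### C. Applications

The results matter most for long filters, such as the echo cancellers discussed in [1]. By (6), the best gain for the criterion in iv) is of order $n\varepsilon\sqrt{\ln(1/\varepsilon)}/T$. It shortens the time by a factor of order $n\varepsilon\sqrt{\ln(1/\varepsilon)}$ relative to the gain $\sqrt2/T$ suggested by the bound of [1].

For an input of period $T$, (1) is the relaxed cyclic Kaczmarz method for $T$ equations with unit rows. The results therefore also limit the number of slow modes of that method.

### D. Known Theoretical Results

Adapting the continuous-time analysis of Sondhi and Mitra [2], Weiss and Mitra proved [1, eq. (19)] a bound which in our notation reads

$$\frac1{1-\sigma_1^2}\le\frac{c^2+2cT+2T^2-1}{4ca},\qquad\sigma_1=\|Y(t+T,t)\|.\tag{7}$$

Chitour, Mason and Prandi [3] showed that continuous-time bounds of this kind have the right order in each fixed dimension.

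Sharper estimates come from the study of relaxation methods. Oswald [4] and Oswald and Zhou [5] obtained

$$1-\sigma_1^2\ge \frac{K(2-K)\lambda_{\min}}{(1+CK\lambda_{\max}\ln n)^2},$$

where $\lambda_{\min}$ and $\lambda_{\max}$ are the extreme eigenvalues of $\sum xx'$ over the window. Toeplitz examples in [4] show that a logarithm is needed. Sun and Ye [6] gave further bounds and slow examples. For $K=1$, Yu and Diakonikolas [7] sharpened these estimates by using the correlations of the inputs. Such bounds use more information than (2), and for a particular input they can be better than ours at $k=1$.

All these rates are set by the slowest mode. Hansen and Hochstenbach [8] study the nearly zero eigenvalues, at the other end of the spectrum. We know of no earlier determination of the worst-case rates for $k\ge2$.

Several of our tools are borrowed. The identity (9) below is the one used in [4], [5]. That the singular values of the triangular part of a trace-class matrix decay as $1/k$ is classical [9]. Lemma 1 is a version of this fact with the constants we need, and its proof uses the phases of a matrix, for which see [10]. Lemma 2 rests on Stahl's theorem [11], [12]; Long [13] uses a related positivity theorem of Heinävaara to obtain sharp Schatten-norm bounds for triangular truncation. The cosines of Section III-A are the extremals of a discrete Wirtinger inequality [14]. The time-invariant description of a filter with sinusoidal input goes back to Glover [15].

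### E. The Mixing Condition in Matrix Form

Fix a window, and let $X$ be the $T\times n$ matrix whose rows are its inputs. Put $\Gamma=XX'$, and let $P$ be the orthogonal projection onto the range of $X$. Then (2) gives

$$X'X\ge aI,\qquad\Gamma\ge aP,\qquad\operatorname{tr}(\Gamma-aP)=\beta T.\tag{8}$$

For a real symmetric matrix $A$, let $\mathcal L(A)$ be the lower triangular matrix with $\mathcal L(A)+\mathcal L(A)'=2A$. It has the same diagonal as $A$.

We shall use four standard facts [16].

- Horn's inequality: $\prod_{j\le k}\sigma_j(AB)\le\prod_{j\le k}\sigma_j(A)\sigma_j(B)$.
- If $\prod_{j\le k}\sigma_j\le\prod_{j\le k}d_j$ for every $k$, with $d_j>0$, then $\sum\sigma_j^2\le\sum d_j^2$.
- Yamamoto's theorem: $\sigma_k(A^N)^{1/N}$ tends to the $k$th largest modulus of an eigenvalue of $A$.
- Schur's inequality: the squared Frobenius norm $\|A\|_F^2$ is at least the sum of the squared moduli of the eigenvalues.

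## II. UPPER BOUND

### A. Reduction to a Triangular Matrix

Let $Y$ be the transition matrix over the window, $r$ the misalignment at its start, and $F=\mathcal L(\Gamma)$. Collect the errors $e(t)=x(t)'r(t)$ in a vector $e$. Since $r(t)=r-K\sum_{s<t}e(s)x(s)$, we have

$$\tfrac K2(cI+F)e=Xr.$$

Each step reduces $\|r(t)\|^2$ by $K(2-K)e(t)^2$. Hence

$$\|r\|^2-\|Yr\|^2=4c\,\|(cI+F)^{-1}Xr\|^2.\tag{9}$$

In particular $\sigma_k=\sigma_k(Y)<1$.

Let $r$ lie in the span of the first $k$ right singular vectors of $Y$, and put $\eta=X(X'X)^{-1}r$. These vectors $\eta$ form a $k$-dimensional subspace $E$ of the range of $P$, and $\eta'\Gamma\eta=\eta'Xr=\|r\|^2$. By Schwarz's inequality and (9),

$$\|r\|^4\le\|(cI+F')\eta\|^2\,\frac{1-\sigma_k^2}{4c}\,\|r\|^2.$$

Now

$$\|(cI+F')\eta\|^2=c^2\|\eta\|^2+2c\,\eta'\Gamma\eta+\|F'\eta\|^2,$$

and $a\|\eta\|^2\le\eta'\Gamma\eta$ by (8). It follows that

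$$\|F'\eta\|^2\ge R^2\,\frac{\eta'\Gamma\eta}a\quad\text{on }E,\qquad\text{where}\quad R^2=2ca\,\frac{1+\sigma_k^2}{1-\sigma_k^2}-c^2.\tag{10}$$

We need an upper bound on $R^2$, so we may assume $R^2>0$ and take $R>0$.

### B. Two Lemmas on Triangular Matrices

The first lemma limits the dimension of a subspace on which an inequality like (10) can hold.

*Lemma 1:* Let $A\ge0$ be a real symmetric $T\times T$ matrix, and let $B=\mathcal L(A)$, $y>0$ and $0<\theta\le\pi/2$. Suppose that

$$\|B'\eta\|^2-y^2\|\eta\|^2\ge2y\cot\theta\;\eta'A\eta$$

on a subspace of dimension $j\ge1$. Then

$$j(\pi-\theta)\le2T\arctan\frac{\operatorname{tr}A}{Ty}.$$

*Proof:* First let $A>0$. Let $\mu_1\ge\cdots\ge\mu_T$ be the eigenvalues of $A^{-1/2}(BB'-y^2I)A^{-1/2}$, and put $\theta_l=\arg(\mu_l+2iy)\in(0,\pi)$. Taking determinants in

$$(B+iyI)(B'+iyI)=BB'-y^2I+2iyA$$

gives

$$\prod_t(A_{tt}+iy)^2=\det A\,\prod_l(\mu_l+2iy).$$

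Thus $\sum_l\theta_l-2\sum_t\arctan(y/A_{tt})$ is a multiple of $2\pi$ for every $y>0$. It is continuous in $y$, and it tends to zero as $y\to0$ because $BB'>0$. It therefore vanishes, and

$$\sum_l(\pi-\theta_l)=2\sum_t\arctan\frac{A_{tt}}y\le2T\arctan\frac{\operatorname{tr}A}{Ty}$$

by concavity. The hypothesis and the minimax principle give $\mu_j\ge2y\cot\theta$. So $\theta_1,\ldots,\theta_j\le\theta$, which proves the claim.

If $A$ is singular, replace $y$ by any $y_0\in(0,y)$. The hypothesis becomes strict on the unit sphere of the subspace, so it persists for $A+\delta I$ when $\delta>0$ is small. Let $\delta\to0$ and then $y_0\to y$. □

The second lemma is stronger when the matrix is a projection. For $v\ge0$ define

$$\lambda(v)=1+\inf_{0<s<\pi}\frac1s\ln\Big(2+2vs\tan\frac s2\Big).$$

*Lemma 2:* Let $P$ be an orthogonal projection of rank $n$ in $R^T$, and let $1\le q\le T$. Then $\|\mathcal L(P)'\eta\|\le\lambda(m/q)\|\eta\|$ on a subspace of codimension at most $q-1$.

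The proof is given in the Appendix.

### C. Derivation of the Bound

By (10), $\|F'\eta\|\ge R\|\eta\|$ on $E$. Lemma 1 with $A=\Gamma$, $y=R$ and $\theta=\pi/2$ gives $k\pi/2\le2T\arctan(1/R)$, that is,

$$R\le\cot\frac{\pi k}{4T}.\tag{11}$$

For a second estimate put $A=\Gamma-aP$, so that $F=a\mathcal L(P)+\mathcal L(A)$. Choose positive integers $j,q$ with $j+q=k+1$. Put $y=R-a\lambda(m/q)$, and suppose that $y>0$.

The subspace of Lemma 2 meets $E$ in dimension at least $j$. On the intersection,

$$\eta'\Gamma\eta/a=\|\eta\|^2+\eta'A\eta/a\ge\|\eta\|^2,$$

so (10) and the triangle inequality give

$$\|\mathcal L(A)'\eta\|\ge y\,\{\|\eta\|^2+\eta'A\eta/a\}^{1/2}.$$

This is the hypothesis of Lemma 1 with $\cot\theta=y/(2a)$. Hence

$$j\Big(\pi-\arctan\frac{2a}y\Big)\le2T\arctan\frac\beta y.\tag{12}$$

Let $y_j$ be the supremum of the $y>0$ that satisfy (12), or zero if there are none. We have shown that $R\le R_k$, where

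$$R_k=\min\Big\{\cot\frac{\pi k}{4T},\ \min_{j+q=k+1}\big[y_j+a\lambda(m/q)\big]\Big\}.\tag{13}$$

It remains to estimate $R_k$. Since $\arctan u\le u$, (12) gives

$$y_j\le\frac{2\beta T}{\pi j}+\frac{2a}\pi.$$

Given $0<\delta<1$, take $q=\lceil\delta k\rceil$, so that $j>(1-\delta)k$. Taking $s=(1-\delta)\pi$ in the definition of $\lambda$ gives

$$\lambda(m/q)\le\frac{\ln^+(m/k)}{(1-\delta)\pi}+C_\delta.$$

Thus $R_k\le W_k/(1-\delta)+C'_\delta a$, with $C'_\delta$ depending only on $\delta$.

Finally, fix $n$ and $T$, and take $j=k$, $q=1$. The left side of (12) increases with $y$, and the right side does not. Any fixed $y>\cot(\pi k/2T)$ violates (12) once $\alpha$ is small, and the term $a\lambda(m)$ tends to zero with $\alpha$. We have proved the first part of the following.

*Proposition 1:* Let the input satisfy (2), let $1\le k\le n$, and put

$$b_k=\frac{2c\alpha}{c^2+R_k^2}.$$

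For every $t$, the $k$th singular value of $Y(t+T,t)$ satisfies

$$\frac{1-\sigma_k^2}{1+\sigma_k^2}\ge Tb_k.\tag{14}$$

The number $R_k$, given by (13), depends on neither the gain nor the input, and has these properties:

a) $R_k\le\cot(\pi k/4T)$.

b) For every $\varepsilon>0$, $R_k\le(1+\varepsilon)W_k+C_\varepsilon a$, where $C_\varepsilon$ depends only on $\varepsilon$.

c) For fixed $n$ and $T$, $\limsup_{\alpha\to0}R_k\le\cot(\pi k/2T)$.

Moreover, if $N$ is a multiple of $T$,

$$\prod_{j\le k}\sigma_j(Y_N)\le\exp\Big(-N\sum_{j\le k}b_j\Big),\tag{15}$$

and consequently

$$k\gamma_k\ge\Lambda_k\ge\sum_{j\le k}b_j.\tag{16}$$

To obtain (15), note that the left side of (14) is $\tanh(-\ln\sigma_k)$. Hence $\sigma_k\le e^{-Tb_k}$ in every window, and Horn's inequality applies. Since each step of (1) is a contraction, the singular values of $Y_N$ do not increase with $N$, and (16) follows.

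### D. Dependence of the Bound on the Loop Gain

Inequality (14) may be written

$$\frac1{1-\sigma_k^2}\le\frac{c^2+2ca+R_k^2}{4ca}.$$

Since $a\le T$ and $R_1^2\le16T^2/\pi^2<2T^2-1$, the case $k=1$ improves (7) for all values of the parameters.

The rate $b_k$ behaves as $\alpha K$ for small $K$. If $R_k\ge1$, it reaches its maximum $\alpha/R_k$ at $K=2/(1+R_k)$. Each mode thus has its own best gain. For $K\ge k/T$, a) and (16) give $\gamma_k\gtrsim k^2\alpha/(KT^2)$, whereas the rate in (7) is of order $\alpha/(KT^2)$.

## III. LOWER BOUNDS

We now construct mixing inputs for which many modes are slow at once.

### A. Lower Bound for Small $\alpha$

Fix $n$, $T$ and $K$. For $0\le t<T$ and $1\le l\le n-1$ let

$$\phi_l(t)=\sqrt{\frac2T}\cos\frac{\pi l(t+\frac12)}T,\qquad\psi_l(t)=\sqrt{\frac2T}\sin\frac{\pi l(t+\frac12)}T.$$

Each family is orthonormal in $R^T$, and each $\phi_l$ is orthogonal to the vector $\mathbf 1$ of ones. For small $\rho>0$ take the input of period $T$ given by

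$$x(t)=\Big(\big\{1-\rho^2\textstyle\sum_l\phi_l(t)^2\big\}^{1/2},\ \rho\phi_1(t),\ldots,\rho\phi_{n-1}(t)\Big)'.\tag{17}$$

Over any window, $X'X$ differs from $\operatorname{diag}(T-(n-1)\rho^2,\rho^2,\ldots,\rho^2)$ by $O(\rho^3)$. For small $\alpha$ we may therefore choose $\rho$ so that (2) holds and $\rho^2\sim a$.

In the first window $F\to F_0=\mathcal L(\mathbf{11}')$ as $\alpha\to0$. For $w(t)=e^{i\omega(t+1/2)}$, summing a geometric series gives

$$F_0w=-i\cot(\omega/2)\,w+i\csc(\omega/2)\,\mathbf 1.$$

Put $\kappa_l=\cot(\pi l/2T)$. Then $F_0\phi_l=\kappa_l\psi_l$, and $F_0\psi_l+\kappa_l\phi_l$ is a multiple of $\mathbf 1$. Define

$$e_l=\frac{(cI-F_0)\phi_l}{c^2+\kappa_l^2}.$$

Then $(cI+F_0)e_l-\phi_l$ is a multiple of $\mathbf 1$. Also $\phi_l'(F_0+F_0')\phi_p=0$ for all $l,p$. So the $e_l$ are orthogonal, with $\|e_l\|^2=1/(c^2+\kappa_l^2)$.

For $\xi\in R^k$ define the linear function $\xi_0$ of $\xi$ by

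$$(cI+F_0)\sum_{l\le k}\xi_le_l=\xi_0\mathbf 1+\sum_{l\le k}\xi_l\phi_l,$$

and put $r=(\rho\xi_0,\xi_1,\ldots,\xi_k,0,\ldots,0)'$. Uniformly for $\|\xi\|=1$,

$$(cI+F)^{-1}Xr=\rho\Big\{\sum_{l\le k}\xi_le_l+o(1)\Big\}.$$

These vectors $r$ fill a $k$-dimensional subspace, and $\|r\|\ge\|\xi\|$. By (9) and the minimax principle,

$$1-\sigma_k^2\le\{1+o(1)\}\frac{4ca}{c^2+\kappa_k^2}.$$

The opposite inequality, for every input, follows from (14) and c) of Proposition 1.

*Proposition 2:* Fix $n,T,K$ and $1\le k\le n-1$. As $\alpha\to0$,

$$\inf\{1-\sigma_k(Y_T)^2\}\sim\frac{4c\,\alpha T}{c^2+\cot^2(\pi k/2T)},$$

where the infimum is over inputs satisfying (2). The input (17) attains this value asymptotically for all such $k$ and all $K$.

### B. A Harmonic Input

Now let $n,T,\alpha$ be arbitrary. Let $\nu$ run from $-(n-1)/2$ to $(n-1)/2$ in unit steps, and put $\omega_\nu=2\pi\nu/T$. Call the one or two indices with $|\nu|<1$ *central*. Let $p_\nu=\alpha+\beta_\nu$, where $\beta$ is shared equally among the central indices and $\beta_\nu=0$ otherwise. Then $\sum p_\nu=1$.

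Take the input with coordinates $\sqrt{2p_\nu}\cos\omega_\nu t$ and $\sqrt{2p_\nu}\sin\omega_\nu t$ for $\nu>0$, together with $\sqrt{p_0}$ if $n$ is odd. We call it the *harmonic input*. It is periodic, and a fixed unitary change of coordinates turns it into

$$x(t)=D^tu,\qquad D=\operatorname{diag}(e^{i\omega_\nu}),\qquad u=(\sqrt{p_\nu}).$$

Over any window $\sum xx^*=T\operatorname{diag}(p_\nu)$, so (2) holds.

In these coordinates $Y_N=D^NM^N$, where $M=D^{-1}(I-Kuu^*)$. By Yamamoto's theorem the eigenvalues of $M$ have moduli $e^{-\gamma_1},\ldots,e^{-\gamma_n}$, and $\Lambda_k=\gamma_1+\cdots+\gamma_k$.

Substituting the vector $(I-e^{-s}D)^{-1}u$ shows that $e^{-s}$ is an eigenvalue of $M$ whenever

$$\sum_\nu p_\nu\coth\frac{s-i\omega_\nu}2=c.\tag{18}$$

The real part of each term has the sign of $\operatorname{Re}s$. At a root, therefore, $\operatorname{Re}s>0$ and each term has real part at most $c$.

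*Lemma 3:* For $1\le k\le n-2$ put

$$V_k=\max\Big\{\beta\cot\frac{\pi(k+2)}{2T},\ \frac a\pi\ln^+\frac m{\pi k}\Big\},\qquad Z_k=(c^2+V_k^2)^{1/2}.$$

The harmonic input has the following properties.

a) If $Z_k\ge8a$, then $\tanh\gamma_k\le2c\alpha/(Z_k-3a)^2$.

b) If $c\le a/16$, then $\tanh\gamma_k\le\pi^2c/(aT)$.

*Proof:* Near a real frequency $\omega$ we use the variable $v=\tanh\{(s-i\omega)/2\}$, with $|v|\le1/2$. Then

$$|s-i\omega|\le3|v|,\qquad\tanh(\operatorname{Re}s)=\frac{2\operatorname{Re}v}{1+|v|^2}.\tag{19}$$

For $\omega_\nu\ne\omega$ put $\kappa_\nu=\cot\{(\omega-\omega_\nu)/2\}$. The addition formula gives

$$\coth\frac{s-i\omega_\nu}2=-i\kappa_\nu+\frac{(1+\kappa_\nu^2)v}{1-i\kappa_\nu v}.\tag{20}$$

a) Take $\omega=\omega_\mu$ with $\mu$ noncentral, and let $H_\mu=\sum_{\nu\ne\mu}p_\nu\kappa_\nu$. We first show that $|H_\mu|\ge V_k$ for at least $k$ such indices. Since $H_{-\mu}=-H_\mu$, let $\mu>0$. With $q=(n+1)/2-\mu$,

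$$H_\mu=\sum_{|\nu|<1}\beta_\nu\cot\frac{\pi(\mu-\nu)}T+\alpha\sum_{d=q}^{n-q}\cot\frac{\pi d}T.\tag{21}$$

The terms of the first sum are nonnegative. By convexity of the cotangent on $(0,\pi/2]$, their total is at least $\beta\cot(\pi\mu/T)$.

In the second sum each term with $d>T/2$ cancels the term with index $T-d$. The remaining terms are nonnegative and include all those with $q\le d\le m/2$. If $q\le m/2$, comparison with an integral shows that the second part of (21) is at least

$$\frac a\pi\ln\frac{\sin(\pi m/2T)}{\sin(\pi q/T)}\ge\frac a\pi\ln\frac m{\pi q}.$$

In every case it is thus at least $(a/\pi)\ln^+\{m/(\pi q)\}$.

The $k$ noncentral indices nearest zero have $|\mu|\le(k+2)/2$, and the $k$ farthest from zero have $q\le k$. One of these two sets has $|H_\mu|\ge V_k$ throughout.

Fix such a $\mu$, and put $Z=c+iH_\mu$, so that $|Z|\ge Z_k\ge8a$. By (20), equation (18) becomes

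$$v=\frac\alpha{Z-g(v)},\qquad g(v)=v\sum_{\nu\ne\mu}\frac{p_\nu(1+\kappa_\nu^2)}{1-i\kappa_\nu v}.$$

Here $(1+\kappa_\nu^2)^{1/2}\le T/2$. By (21), $\sum\beta_\nu|\kappa_\nu|\le|H_\mu|$. Using also $\sum_{d=1}^{T-1}\csc^2(\pi d/T)=(T^2-1)/3$ and $c\ge1$, we find

$$\sum_{\nu\ne\mu}p_\nu(1+\kappa_\nu^2)\le\frac{\alpha T^2}3+\frac T2(1+|H_\mu|)\le T|Z|.$$

On the disk $|v|\le2\alpha/|Z|$ we have $|\kappa_\nu v|\le1/8$, and so $|g(v)|\le16a/7\le3a$. The map $v\mapsto\alpha/\{Z-g(v)\}$ therefore sends the disk into itself. By Brouwer's theorem it has a fixed point, and there $|v|\le\alpha/(|Z|-3a)$.

The term $\nu=\mu$ of (18) equals $\alpha/v$ and has real part at most $c$. Hence $\operatorname{Re}v\le c|v|^2/\alpha$, and (19) gives

$$\tanh(\operatorname{Re}s)\le\frac{2c\alpha}{(|Z|-3a)^2}.$$

Also $|v|\le1/(4T)$, so $|s-i\omega_\mu|<\pi/T$. Different indices $\mu$ thus give different eigenvalues, which proves a).

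b) Each of the $n-1$ gaps between consecutive frequencies contains an $\omega$ with $\sum p_\nu\kappa_\nu=0$, because the sum runs from $+\infty$ to $-\infty$ across the gap. Let $d\le\pi/T$ be the distance from $\omega$ to the nearest frequency. Put

$$U=\max_\nu(1+\kappa_\nu^2)^{1/2}=\csc\frac d2\ge\frac{2T}\pi,\qquad S=\sum_\nu p_\nu(1+\kappa_\nu^2)\ge\alpha U^2.$$

Equation (18) becomes $v=c/f(v)$, where

$$f(v)=\sum_\nu\frac{p_\nu(1+\kappa_\nu^2)}{1-i\kappa_\nu v}.$$

On the disk $|v|\le2c/S$ we have $U|v|\le\pi c/a<1/5$, whence $|f(v)-S|\le S/4$. Again there is a fixed point in the disk, and

$$\tanh(\operatorname{Re}s)\le\frac{4c}S\le\frac{\pi^2c}{aT}.$$

Since $|v|\le d/10$, (19) shows that $\operatorname{Im}s$ stays in the same gap. The $n-1$ eigenvalues so obtained are distinct. □

### C. Comparison of the Upper and Lower Bounds

Let $Q_k$ denote the right side of (4), and note that $Q_k\le1/2$. By b) of Proposition 1, $Tb_j\gtrsim Q_j$. For $k/2\le j\le k$ we have $W_j\le2W_k+a$, so $Q_j\gtrsim Q_k$. Then (16) gives $T\gamma_k\gtrsim Q_k$. Hence $\tanh(T\gamma_k)\gtrsim Q_k$ for every mixing input.

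For the converse take the harmonic input and $k\le n-2$. Since $\cot u\ge1/u-1$ on $(0,\pi/2]$ and $c\ge1$, we have $W_k\lesssim V_k+a+c$. Note also that $\tanh(T\gamma)\le T\tanh\gamma$. There are three cases.

1. If $Z_k\ge8a$, Lemma 3a) gives $\tanh(T\gamma_k)\lesssim ca/Z_k^2\lesssim Q_k$.
2. If $Z_k<8a$ and $c\le a/16$, then $Q_k\gtrsim c/a$, and Lemma 3b) gives $\tanh(T\gamma_k)\lesssim Q_k$.
3. If $Z_k<8a$ and $c>a/16$, then $Q_k\gtrsim1\ge\tanh(T\gamma_k)$.

This proves (4).

Now let $n\alpha$ be fixed, with $k\to\infty$ and $m/k\to\infty$. Uniformly for $j\le k$, (3) gives $W_j/a\to\infty$, and so $R_j\le\{1+o(1)\}W_j$. By (16), $\Lambda_k^*$ is asymptotically at least the right side of (5).

For $\sqrt k\le j\le k$ we have $V_j\ge\{1-o(1)\}W_j$ uniformly. If $\beta=0$, this follows by comparing the logarithmic terms. If $\beta>0$, the second term of $W_j$ is at most $(j/2\beta m)\ln(m/j)=o(1)$ times the first, and the first is asymptotic to $\beta\cot\{\pi(j+2)/2T\}$.

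Lemma 3a) therefore gives, for the harmonic input and these $j$,

$$\tanh(T\gamma_j)\le\{1+o(1)\}\frac{2ca}{c^2+W_j^2}.$$

The right side is at most $\{1+o(1)\}a/W_j\to0$, so $\tanh(T\gamma_j)$ may be replaced by $T\gamma_j$. The $\gamma_j$ are nondecreasing, so the terms with $j<\sqrt k$ make up at most a fraction $k^{-1/2}$ of $\Lambda_k$. This proves (5). We summarize as follows.

*Proposition 3:* Let $T\ge n\ge3$, $0<\alpha\le1/n$ and $0<K\le1$.

i) For $1\le k\le n-2$,

$$\tanh(T\gamma_k^*)\asymp\frac{ca}{c^2+a^2+W_k^2}.$$

ii) If $n\alpha$ is fixed, $k\to\infty$ and $\min(n,T-n)/k\to\infty$, then, uniformly in $K$,

$$\Lambda_k^*\sim\sum_{j\le k}\frac{2c\alpha}{c^2+W_j^2}.$$

The harmonic input attains both estimates.

## IV. MEAN-SQUARE MISALIGNMENT

### A. The Worst-Case Learning Curve

Suppose that $r(0)$ is random and independent of the input, with $E\,r(0)r(0)'=I/n$. For a given input $E\|r(N)\|^2=\|Y_N\|_F^2/n$. Let $\mathcal M(N)$ be the supremum of this quantity over inputs satisfying (2). It does not increase with $N$.

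By (15), for $N$ a positive multiple of $T$,

$$\mathcal M(N)\le\frac1n\sum_{k=1}^ne^{-2b_kN}.\tag{22}$$

Since $R_k\le4T/(\pi k)$, we have $b_k\ge\min\{\alpha/c,\ \pi^2c\alpha k^2/(16T^2)\}$. Comparing the sum in (22) with a Gaussian integral gives

$$\mathcal M(N)\le e^{-2\alpha N/c}+\frac Tn\Big(\frac2{\pi c\alpha N}\Big)^{1/2}.\tag{23}$$

In the other direction, Schur's inequality gives, for every $N$,

$$\mathcal M(N)\ge\frac1n\sum_{k=1}^ne^{-2\gamma_kN},\tag{24}$$

where the $\gamma_k$ are those of the harmonic input.

Fix $n,T,K$, and let $\alpha\to0$ with $\alpha N\to\tau>0$. Put

$$\Phi(\tau)=\frac1n\sum_{k=1}^n\exp\Big\{-\frac{4c\tau}{c^2+\cot^2(\pi k/2T)}\Big\}.$$

By (22) and c) of Proposition 1, $\limsup\mathcal M(N)\le\Phi(\tau)$. By (24) and Lemma 3a), $\liminf\mathcal M(N)$ is at least the same sum with its first two terms removed.

### B. Discussion of the Best Loop Gain

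Let $\alpha\le1/(2n)$ and $1/n\le\varepsilon\le1/100$. Let $N_\varepsilon$ be the least $N$ with $\mathcal M(N)\le\varepsilon$. Recall that $1/K\le c\le2/K$.

Requiring each term of (23) to be at most $\varepsilon/2$ shows that $N_\varepsilon$ is at most $T$ plus a constant multiple of (6). The extra $T$ may be absorbed, since the geometric mean of the two terms of (6) exceeds $T$.

For the lower bound, observe that when $Z_k\ge8a$, Lemma 3a) gives $\tanh\gamma_k\le6c\alpha/Z_k^2\le1/4$. Hence

$$\gamma_k\le12c\alpha/Z_k^2.\tag{25}$$

Take $k=\lceil3\varepsilon n\rceil$. Then $k+2\le6\varepsilon n$ and $\beta\ge1/2$, so

$$V_k\ge\frac T{20\varepsilon n}\ge8a.$$

By (24), $\mathcal M(N)\ge3\varepsilon e^{-2\gamma_kN}$. With (25) this yields

$$N_\varepsilon\gtrsim\frac{T^2}{c\alpha n^2\varepsilon^2}.\tag{26}$$

If $c\ge8a$, (25) also gives $\gamma_{n-2}\le12\alpha/c$. Then $\mathcal M(N)\ge\frac12e^{-24\alpha N/c}$, and $N_\varepsilon\gtrsim(c/\alpha)\ln(1/\varepsilon)$. If instead $c<8a\le4T/n$, the same inequality follows from (26).

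*Proposition 4:* The bounds (22) and (23) hold for all values of the parameters whenever $N$ is a positive multiple of $T$. In addition:

i) If $n,T,K$ are fixed, $\alpha\to0$ and $\alpha N\to\tau>0$, every limit point of $\mathcal M(N)$ lies between $\Phi(\tau)-2/n$ and $\Phi(\tau)$.

ii) If $\alpha\le1/(2n)$ and $1/n\le\varepsilon\le1/100$, then

$$N_\varepsilon\asymp\frac1\alpha\Big\{\frac{\ln(1/\varepsilon)}K+\frac{KT^2}{n^2\varepsilon^2}\Big\}.$$

Under the conditions of ii), the gain $K=n\varepsilon\sqrt{\ln(1/\varepsilon)}/T$ is optimal to within a constant factor in $N_\varepsilon$. It gives

$$N_\varepsilon\asymp\frac{T\sqrt{\ln(1/\varepsilon)}}{\alpha n\varepsilon},$$

whereas the gain $\sqrt2/T$ gives $N_\varepsilon\asymp(T/\alpha)\ln(1/\varepsilon)$. At $\varepsilon=1/n$ the two gains differ only by a logarithmic factor. At a fixed level $\varepsilon$, the larger gain is faster by a factor proportional to the length of the filter.

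## APPENDIX
## PROOF OF LEMMA 2

We use Stahl's theorem [11] in the form stated in [12]. If $B$ and $C$ are Hermitian matrices, there is a finite nonnegative measure $\mu$, supported between the least and greatest eigenvalues of $C$, such that

$$\operatorname{tr}e^{B-zC}=\int e^{-zu}\,d\mu(u).$$

Both sides are entire, so the identity holds for all complex $z$.

Write $\mathcal L(P)=P+J$ with $J$ real and antisymmetric, and put $H=-iJ$. Then $H$ is Hermitian, its spectrum is symmetric about zero, and the moduli of its eigenvalues are the singular values of $J$.

Fix $0<s<\pi$, and apply the theorem with $B=sH$ and $C=P$. At $z=0$ it gives $\mu([0,1])=\operatorname{tr}\cosh sH$. At $z=is$ the exponent is the triangular matrix $-is\mathcal L(P)$, so

$$\int_0^1e^{-isu}\,d\mu(u)=\sum_te^{-isP_{tt}}.$$

Multiply by $e^{is/2}$ and take real parts. Since $\cos s(u-\frac12)\ge\cos(s/2)>0$ on $[0,1]$,

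$$\cos\frac s2\;\operatorname{tr}\cosh sH\le\sum_t\cos s\big(P_{tt}-\tfrac12\big).$$

For $0\le u\le1$ the addition formula gives

$$\cos s\big(u-\tfrac12\big)\le\cos\frac s2+s\min(u,1-u)\sin\frac s2.$$

Also $\sum_t\min(P_{tt},1-P_{tt})\le m$, because $\operatorname{tr}P=n$. Therefore

$$\operatorname{tr}(\cosh sH-I)\le ms\tan\frac s2.$$

The left side is at least $q\{\cosh(s\sigma_q(J))-1\}$. Since $e^u\le2\cosh u$ and $s$ is arbitrary, we obtain $\sigma_q(J)\le\lambda(m/q)-1$.

On the orthogonal complement of the first $q-1$ right singular vectors of $J$, we conclude that

$$\|\mathcal L(P)'\eta\|\le\|P\eta\|+\|J\eta\|\le\lambda(m/q)\|\eta\|.\qquad\square$$
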